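# Pythagorean Triples and the Observability of Burgers' Equation from One Fixed Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the viscous Burgers' equation with zero boundary values, observed continuously in time by one fixed point sensor. If the output is not identically zero, the trajectories that produce it form a finite dimensional family. The dimension is bounded by a count of Pythagorean triples, and the bound is attained at the midpoint of the interval. For an open dense set of initial states, the output determines the trajectory at every interior sensor location. Whenever a nonzero output determines the trajectory, the final state satisfies a global Lipschitz estimate on arbitrarily short time windows, with no Diophantine condition on the sensor. Along such a trajectory, on windows that begin after the initial time, the unobservability index of $K$ modes is at most $e^{CK}$ for bounded perturbations. For large $K$, it is at least $e^{cK}$ in the limit of small perturbations.

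## 1 Introduction

The unobservability index compares the error in an estimated state with the error in the data [1, 2]. Kang [1] defined it for PDEs on a finite dimensional space for estimation and proved that it is consistent under discretization. His numerical example is a Burgers' equation with three sensors, for which the index approaches $11.83$. That example has a curious feature. Its space for estimation contains a mode that vanishes at all three sensors, so the index along the zero trajectory is infinite. The finite value is an effect of the nonlinearity. We ask how far this effect goes: *along which trajectories does a fixed sensor see the modes that vanish at its location, and how strongly does it see them?*

The studies of this index for Burgers' equation in [1, 3, 4] are numerical. White [5] and Cox [6] proved uniqueness results for minimizers of a regularized data assimilation cost, which do not decide whether the data determine the state. For the heat equation, Dolecki [7] showed that observability from a point depends on the arithmetic of that point. The cost $e^{C/T}$ in time $T$ is known at Diophantine points, by a result of Samb discussed in [8, Section 3.1]. One known way around the obstruction at nodal points is to move the sensor [9]. The general idea that a nonzero trajectory can repair a degenerate linearization is that of Coron's return method [10]. We know of no earlier result that describes this repair for a fixed sensor, or that removes the Diophantine condition by means of the nonlinearity.

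Section 2 presents the examples behind the question, and Section 3 contains the definitions. In Section 4 we show that a nonzero output can be ambiguous only through a Pythagorean triple. Section 5 proves an inequality for exponential series with time dependent amplitudes. It is applied in Section 6 to the final state and to the unobservability index. Section 7 returns to Kang's example and shows that one sensor, placed anywhere, determines its trajectory.

## 2 Some issues on point sensors

Consider $u_t=u_{xx}$ on $(0,\pi)$ with zero boundary values and output $y(t)=u(\xi,t)$. If $\xi/\pi$ is rational, infinitely many modes are invisible. If it is irrational, every mode is visible, but stability is a separate matter. By [7], the estimate $\|u(T)\|_{L^2}\le C\|y\|_{L^2(0,T)}$ holds for $T>T_0$ and fails for $T<T_0$, where
$$T_0=\limsup_{k\to\infty}\frac{1}{k^2}\log\frac1{|\sin k\xi|}.\tag{2.1}$$
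This time can be positive or infinite.

Now consider
$$u_t+uu_x=u_{xx},\qquad u(0,t)=u(\pi,t)=0,\qquad y(t)=u(\xi,t),\tag{2.2}$$
with $0<\xi<\pi$. A problem with length $L$ and viscosity $\kappa$ takes this form in the variables $\pi x/L$, $\kappa\pi^2t/L^2$ and $Lu/(\kappa\pi)$. The sensors of [1] are then at $\pi/4$, $\pi/2$ and $3\pi/4$, and the space for estimation contains $\sin4x$. A solution starting from a multiple of $\sin 4x$ vanishes at these sensors for all time.

One might expect that only a zero output can be ambiguous. This is false. For $|s|\le1/3$, let
$$\phi^s=1+\tfrac12e^{-9t}\cos3x+s\left(e^{-16t}\cos4x-\tfrac3{10}e^{-25t}\cos5x\right).\tag{2.3}$$
These are positive solutions of the heat equation for $t\ge0$. The functions $u^s=-2\phi^s_x/\phi^s$ are therefore solutions of (2.2), and they are distinct. Because $3^2+4^2=5^2$,
$$u^s(\pi/2,t)=-\frac{3e^{-9t}+3se^{-25t}}{1+se^{-16t}}=-3e^{-9t}$$
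for every $s$. Likewise, the solutions $2u^s(2x,4t)$ all give the readings $(-6e^{-36t},0,6e^{-36t})$ at the three sensors of [1].

Thus there are two issues. The first is to find which outputs are ambiguous. The second is to decide whether a waiting time like (2.1) persists for the others.

## 3 Problem formulation

A *solution* of (2.2) starts at some time from a real state in $L^2(0,\pi)$ and is defined for all later times. We write $\|\cdot\|$ for the norm of $L^2(0,\pi)$. The *nominal trajectory* $u$ starts at $t=0$. By the Cole–Hopf transformation [11],
$$u=-2\frac{\phi_x}{\phi},\qquad \phi(x,t)=\sum_{k\ge0}a_ke^{-k^2t}\cos kx,\qquad a_0=1.$$
Here $\phi$ is the positive solution of the Neumann heat equation that has mean one and whose initial value is proportional to $\exp(-\frac12\int_0^xu(x',0)\,dx')$. We call it the *potential* of $u$. Put
$$s_k=k\sin k\xi,\qquad c_k=\cos k\xi .$$

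If $y\not\equiv0$, let $\ell$ be the first index with $a_\ell s_\ell\ne0$. This *leading index* is determined by the output, since
$$y(t)=2a_\ell s_\ell e^{-\ell^2t}(1+o(1)),\qquad t\to\infty.\tag{3.1}$$

Let $\hat u$ be another solution, with output $\hat y$ and potential $\hat\phi=\phi+\psi$. Then
$$\psi=\sum_{k\ge1}b_ke^{-k^2t}\cos kx,\tag{3.2}$$
$$\hat u-u=\frac{2(\phi_x\psi-\phi\psi_x)}{\phi\hat\phi}.\tag{3.3}$$
Define $f_\psi(t)=(\phi_x\psi-\phi\psi_x)(\xi,t)$. With $b_0=0$,
$$f_\psi(t)=\sum_{j,k\ge0}s_jc_k(b_ja_k-a_jb_k)e^{-(j^2+k^2)t}.\tag{3.4}$$

**Definition 1.** Let $\mathcal N$ be the space of real series (3.2) that converge absolutely for large $t$ and satisfy $f_\psi\equiv0$. The trajectory $u$ is *identifiable from* $\xi$ if $\mathcal N=\{0\}$.

**Remark.** Outputs are analytic in time. Hence, if $\hat y=y$ on some interval, then $\psi\in\mathcal N$. Conversely, if $\psi\in\mathcal N$, then $\phi+\psi$ is positive for large $t$, and it is the potential of a solution with output $y$. Thus $\mathcal N$ parametrizes the solutions with output $y$, where solutions that agree for large $t$ are identified. In particular, $u$ is identifiable exactly when no other solution, whatever its starting time, shares its output on an interval.

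**Remark.** The output is zero exactly when $a_ks_k=0$ for all $k$. For irrational $\xi/\pi$ this means $u=0$. For $\xi=p\pi/q$ in lowest terms, it means that $\phi$ contains only modes divisible by $q$. Such solutions form an infinite dimensional family.

We use the index of [1] in its affine form, with an output measured continuously in time.

**Definition 2.** Let $W\ne\{0\}$ be a finite dimensional subspace of $H^1_0(0,\pi)$. For $t_0\ge0$, $T>0$ and $\rho>0$, let
$$\epsilon=\inf\|\hat y-y\|_{L^2(t_0,t_0+T)}$$
over the solutions starting at $t_0$ that satisfy
$$\hat u(t_0)-u(t_0)\in W,\qquad\|\hat u(t_0)-u(t_0)\|=\rho .$$
The *unobservability index* is $\rho/\epsilon$.

**Remark.** If $u$ is identifiable, this index is finite for all $W$, $t_0$, $T$ and $\rho$. Indeed, for each $t>t_0$ the value $\hat y(t)$ depends continuously on $\hat u(t_0)$. By Fatou's lemma the infimum is attained on the compact sphere, and identifiability prevents it from being zero.

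## 4 The ambiguity of a nonzero output

**Theorem 1.** *Suppose $y\not\equiv0$, with leading index $\ell$.*

*(a) If $\xi/\pi$ is irrational, then $u$ is identifiable.*

*In the remaining parts, $\xi=p\pi/q$ in lowest terms and $d=q/\gcd(q,\ell)\ge2$.*

*(b) We have $\dim\mathcal N\le\#\mathcal R$, where*
$$\mathcal R=\{m\ge1:\ q\mid m\ \text{ and }\ \ell^2+m^2\text{ is a perfect square}\}.$$
*This set is finite, and it is empty if $\ell\le2$.*

*(c) If $d=2$, equality holds in (b) for $\phi=1+\frac12e^{-\ell^2t}\cos\ell x$. For each even $q$, every nonnegative integer occurs as $\dim\mathcal N$ for some trajectory.*

*(d) If $d>2$ and $d$ has a prime factor that is not congruent to $\pm1$ modulo $8$, then $u$ is identifiable.*

For example, a sensor at $\pi/3$ or $\pi/5$ determines every trajectory with a nonzero output. A sensor at $\pi/2$ admits ambiguities of every finite dimension.

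*Proof.* Let $\psi\in\mathcal N$ be nonzero, and let $m$ be the first index with $b_m\ne0$. The equation $f_\psi=0$ reads
$$\psi_x(\xi,t)=-\tfrac12y(t)\psi(\xi,t).\tag{4.1}$$
The left side is $-b_ms_me^{-m^2t}+o(e^{-m^2t})$. By (3.1), the right side is $O(e^{-(\ell^2+m^2)t})$. Hence $s_m=0$. This is impossible for irrational $\xi/\pi$, which proves (a).

In the rational case we obtain $q\mid m$ and $c_m=\pm1$. The right side of (4.1) is then asymptotic to a nonzero multiple of $e^{-(\ell^2+m^2)t}$. Therefore there is a first index $n$ with $b_ns_n\ne0$, and
$$n^2=\ell^2+m^2.\tag{4.2}$$
So $m\in\mathcal R$, and the map $\psi\mapsto(b_m)_{m\in\mathcal R}$ is injective on $\mathcal N$. Equation (4.2) requires $2m+1\le\ell^2$, and it has no solution with $\ell\le2$. This proves (b).

For any $m\in\mathcal R$, the integer $n$ in (4.2) satisfies $n^2\equiv\ell^2\pmod{q^2}$. Hence $\gcd(n,q)=\gcd(\ell,q)$, and
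$$\zeta=e^{2i\ell\xi},\qquad\zeta'=e^{2in\xi}$$
are both primitive $d$th roots of unity.

If $d=2$, then $c_\ell=c_n=0$. For the potential in (c), substitution in (4.1) shows that
$$e^{-m^2t}\cos mx+\frac{s_\ell c_m}{2s_n}e^{-n^2t}\cos nx$$
belongs to $\mathcal N$ for each $m\in\mathcal R$. These functions are linearly independent. If $q=2r$, take $\ell=3^jr$. Then $d=2$, and factoring $9^j$ gives
$$\mathcal R=\{r(3^{2j-i}-3^i)/2:\ 0\le i<j\}.$$
This set has $j$ elements, which proves (c).

For (d), suppose that a nonzero $\psi\in\mathcal N$ exists, with $m$ and $n$ as above. We compute the coefficient of $e^{-(\ell^2+n^2)t}$ in (3.4). Let $j^2+k^2=\ell^2+n^2$. There are three possibilities.

- If $q\mid j$, the term vanishes because $s_j=0$.
- If $q\mid k$, then $j^2\equiv2\ell^2\pmod{q^2}$. Dividing by $\gcd(q,\ell)^2$ shows that $2$ is a square modulo $d^2$. Then $d$ is odd and all its prime factors are $\pm1$ modulo $8$, contrary to the hypothesis.
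- If $q$ divides neither index, then $b_ja_k\ne0$ requires $j\ge n$ and $k\ge\ell$, so $(j,k)=(n,\ell)$. Similarly, $a_jb_k\neq0$ requires $(j,k)=(\ell,n)$.

The coefficient is therefore $a_\ell b_n(s_nc_\ell-s_\ell c_n)$. It must vanish, so $n\cot\ell\xi=\ell\cot n\xi$. Equivalently,
$$n\,\frac{\zeta+1}{\zeta-1}=\ell\,\frac{\zeta'+1}{\zeta'-1}.$$
The two fractions are Galois conjugates in $\mathbb Q(\zeta)$, and they are nonzero because $d>2$. Taking norms gives $n=\ell$, contradicting (4.2). $\square$

**Remark.** If $a_1\ne0$, then $\ell=1$ at every $\xi$, so $u$ is identifiable from every interior point. The coefficient $a_1$ is a real analytic function of $u(0)\in L^2$ and is not identically zero. Hence this condition holds on an open dense set of initial states.

**Remark.** When all prime factors of $d$ are $\pm1$ modulo $8$, as for $d=7$, we have the bound (b), but we do not know whether an ambiguity can occur.

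## 5 Exponential series with variable amplitudes

The exponents in (3.4) are sums of two squares. Their reciprocals have a divergent sum, so the classical theory of real exponentials [12] does not apply to them. We keep the exponents $k^2$ and allow their amplitudes to depend on time.

Fix $r>0$. Let $\mathcal A$ be a family of holomorphic functions on $\operatorname{Re}t>-r$ that are bounded by $1$. Assume that $\mathcal A$ is compact under locally uniform convergence and does not contain the zero function. Fix $h_1,h_2,\ldots\in\mathcal A$. For a real sequence $\beta$, put
$$f(t)=\sum_{k\ge1}\beta_kh_k(t)e^{-k^2t}.$$

**Uniqueness Assumption.** If $\sum_k|\beta_k|e^{-k^2\sigma}<\infty$ for every $\sigma>0$ and $f\equiv0$, then $\beta=0$.

**Theorem 2.** *Under the Uniqueness Assumption, there is a constant $C$ such that*
$$\sup_{k\ge1}|\beta_k|e^{-k^2\tau/2}\le e^{C/\tau}\int_0^\tau t\,|f(t)|\,dt\tag{5.1}$$
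*for every bounded real sequence $\beta$ and every $0<\tau\le1$.*

For constant amplitudes, estimates of this type are classical [12, 13]. Our proof selects a maximal term, as in the Wiman–Valiron method [14]. That term is detected on a short vertical segment by an argument of Ingham's type [15]. The segment is then connected to $(0,\tau)$ by a barrier in a curved domain, in the spirit of Cartwright [16] and of Hopf's boundary lemma.

Constants in this section do not depend on $\tau$ or $\beta$. We use the following standard fact. Let $U\subset\mathbb C$ be bounded, open and convex. Let $I\subset U$ be a nondegenerate compact real interval, and let $E\subset U$ be compact. There are $C>0$ and $\theta\in(0,1)$ such that
$$\sup_E|F|\le C\Big(\int_I|F|\Big)^{\theta}\Big(\sup_U|F|\Big)^{1-\theta}\tag{5.2}$$
for all bounded holomorphic $F$ on $U$. This follows by applying the two-constants theorem to a primitive of $F$ and then using Cauchy's estimate.

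Let $\beta\ne0$ be bounded, and define
$$g(\sigma)=\tau^2\sigma^{-3}+\sigma^{-1/2},\qquad M=\sup_{k\ge1,\ \sigma>0}|\beta_k|e^{-k^2\sigma-g(\sigma)}.$$
The minimum of $k^2\sigma+g(\sigma)$ over $\sigma$ tends to infinity with $k$. So the supremum is attained at some $(k_*,\sigma_*)$. Normalize $M=1$ and write $g_*=g(\sigma_*)$. Then
$$|\beta_k|e^{-k^2\sigma}\le e^{g(\sigma)}\quad\text{for all }k,\sigma,\qquad\text{with equality at }(k_*,\sigma_*).\tag{5.3}$$
Stationarity in $\sigma$ gives
$$k_*^2=3\tau^2\sigma_*^{-4}+\tfrac12\sigma_*^{-3/2}.\tag{5.4}$$
Since $k_*\ge1$ and $1/\sigma_*\le g_*^2$, it follows that
$$\sigma_*<2,\qquad\tfrac12g_*\le k_*^2\sigma_*\le3g_*,\qquad k_*^2\le3g_*^3.\tag{5.5}$$
From (5.3) and $\sum_{k\ge1}e^{-k^2s}\le s^{-1/2}$,
$$|f(t)|\le s^{-1/2}e^{g(\operatorname{Re}t-s)},\qquad0<s<\operatorname{Re}t.\tag{5.6}$$
Taking $s=\operatorname{Re}t/2$ yields
$$\log|f(t)|\le10\,g(\operatorname{Re}t).\tag{5.7}$$

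The two lemmas below bound $f$ from opposite sides.

**Lemma 1.** *There is $\Lambda\ge1$ with the following property. Put $\delta=\Lambda/k_*$ and $J=[\sigma_*-i\delta,\sigma_*+i\delta]$. For every $\eta>0$ there is $k_0$ such that $k_*\ge k_0$ implies*
$$\max_J|f|\ge e^{(1-\eta)g_*}.$$

*Proof.* On $[-1,1]$, define
$$\chi(s)=(1-s^2)^2,\qquad H_j(s)=h_j(\sigma_*+i\delta s),\qquad\mu_j^2=\int_{-1}^1\chi|H_j|^2\,ds .$$
By compactness of $\mathcal A\times[0,2]$, there are an integer $\nu\ge2$ and $c>0$ such that $\max_{0\le n\le\nu}|h^{(n)}(\sigma)|\ge c$ on that set. So, for small $\delta$, the Taylor polynomial of $H_j$ of degree $\nu$ has a coefficient of modulus at least $c\delta^\nu/\nu!$. It differs from $H_j$ by $O(\delta^{\nu+1})$ in $C^2[-1,1]$. All norms on polynomials of degree at most $\nu$ are equivalent. Hence, for $\delta$ below a fixed $\delta_0$,
$$c\delta^\nu\le\mu_j\le2,\qquad\|H_j\|_{C^2}\le C\mu_j.\tag{5.8}$$
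These constants depend only on $\mathcal A$. We shall take $k_0>\Lambda/\delta_0$.

Let $\gamma_j=\mu_j|\beta_j|e^{-j^2\sigma_*}$, and let $k$ maximize $\gamma_j$. Then
$$\gamma_k\ge\gamma_{k_*}\ge ck_*^{-\nu}e^{g_*}.\tag{5.9}$$
For $j\le k_*/4$, we use (5.3) at $2\sigma_*$ together with (5.5):
$$\gamma_j\le2e^{j^2\sigma_*+g(2\sigma_*)}\le2e^{(3/16+1/\sqrt2)g_*}\le2e^{0.9g_*}.$$
Since $k_*^2\le3g_*^3$, comparison with (5.9) shows that $k>k_*/4$ when $k_0$ is large.

Now expand
$$\int_{-1}^1f(\sigma_*+i\delta s)\,\chi(s)\overline{H_k(s)}\,e^{ik^2\delta s}\,ds$$
term by term. The $k$th term has modulus $\gamma_k\mu_k$. For $j\ne k$, two integrations by parts and (5.8) bound the $j$th term by
$$\frac{C\gamma_j\mu_k}{\delta^2(j^2-k^2)^2}\le\frac{16C\gamma_k\mu_k}{\Lambda^2(j-k)^2}.$$
Fix $\Lambda$, depending only on $\mathcal A$, so that these bounds sum to at most $\gamma_k\mu_k/2$. By the Cauchy–Schwarz inequality, the integral has modulus at most $2\mu_k\max_J|f|$. Thus $\max_J|f|\ge\gamma_k/4$. The lemma follows from (5.9) and $k_*^2\le3g_*^3$. $\square$

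**Lemma 2.** *Let $0<a\le1/100$, and put $\lambda(t)=(\tau/|t|)^{1/2}+|t|^{1/3}$. There are $c,D_0>0$, depending only on $a$, with the following property. If $f$ is holomorphic on $\operatorname{Re}t>0$ and satisfies (5.7) and*
$$\int_0^\tau t\,|f(t)|\,dt\le e^{-D/\tau}\tag{5.10}$$
*with $D\ge D_0$, then*
$$\log|f(t)|\le-cD\operatorname{Re}\frac1t\qquad\text{whenever }\operatorname{Re}t\ge8a|t|\lambda(t).$$

*Proof.* Write $\omega=\arg t\in(-\pi/2,\pi/2)$, and let $\Omega=\{t:\cos\omega>a\lambda(t)\}$. In $\Omega$ we have $\operatorname{Re}t\ge a(\tau|t|)^{1/2}$ and $\operatorname{Re}t\ge a|t|^{4/3}$. Consequently, on $\overline\Omega$,
$$\operatorname{Re}t\ge a^2\tau,\qquad|t|\le a^{-3},\qquad g(\operatorname{Re}t)\le a^{-3}\lambda(t)/|t|.\tag{5.11}$$
Consider the harmonic function
$$B(t)=\operatorname{Re}\left[t^{-1}+4a\left(\tau^{1/2}t^{-3/2}-t^{-2/3}\right)\right].$$
It satisfies
$$|t|B(t)=\cos\omega+4a\left[(\tau/|t|)^{1/2}\cos\tfrac{3\omega}2-|t|^{1/3}\cos\tfrac{2\omega}3\right],\tag{5.12}$$
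where $\cos(2\omega/3)\ge1/2$. We show that $\log|f|+D'B\le0$ on $\partial\Omega$ for some $D'$ proportional to $D$. On this boundary, $\cos\omega=a\lambda$.

First consider boundary points with $|t|>\tau$. If $|\omega|\ge4\pi/9$, then $\cos(3\omega/2)\le-1/2$, so $|t|B\le-a\lambda$. Otherwise $a\lambda>1/6$, which forces $|t|^{1/3}>15$. In that case
$$|t|B\le a(5-|t|^{1/3})\le-a\lambda/2.$$
By (5.7) and (5.11), the required inequality holds at all these points if $D'\ge20a^{-4}$.

The boundary points with $|t|\le\tau$ lie in $\tau E$, where $E=\{|z|\le1,\ \operatorname{Re}z\ge a^2\}$. Apply (5.2) to $F(z)=f(\tau z)$, with
$$U=\{|z|<2,\ \operatorname{Re}z>a^2/2\},\qquad I=[1/2,1].$$
We have $\sup_U|F|\le e^{C/\tau}$ and $\int_I|F|\le2\tau^{-2}e^{-D/\tau}$. After increasing $C$, we obtain on $\tau E$
$$\log|f|\le(C-\theta D)/\tau,\qquad B\le C/\tau .$$
Hence $D'=\theta D/(2C)$ works on the whole boundary when $D$ is large.

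By the maximum principle, $\log|f|\le-D'B$ in $\Omega$. Where $\cos\omega\ge8a\lambda$, formula (5.12) gives $B\ge\frac12\operatorname{Re}(1/t)$. $\square$

*Proof of Theorem 2.* We show that (5.10) is incompatible with $M=1$ when $D$ is a sufficiently large constant.

Let $\theta$ be the exponent in (5.2) for $U=\{|z|<2\}$, $I=[-1,1]$ and $E=[-i,i]$. Put $\eta=\theta/4$, and take $\Lambda$ and $k_0$ from Lemma 1. Fix $\alpha>0$ with
$$3\Lambda\alpha<\tfrac12,\qquad(1-3\Lambda\alpha)^{-3}\le1+\eta .$$
Assume (5.10).

*Case 1: $k_*\ge k_0$ and $\sigma_*\le\alpha\tau$.* By (5.4), $k_*\ge\tau/\sigma_*^2$, so $\delta\le\Lambda\alpha\sigma_*$. Let $F(z)=f(\sigma_*+\delta z)$. Inequality (5.6) with $s=\delta$ gives
$$\sup_U|F|\le\delta^{-1/2}e^{g(\sigma_*-3\delta)}\le k_*e^{(1+\eta)g_*}.$$
Since $[\sigma_*-\delta,\sigma_*+\delta]\subset[\delta,\tau]$, we also have $\int_I|F|\le\delta^{-2}\le k_*^2$. Lemma 1 and (5.2) imply
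$$e^{(1-\eta)g_*}\le Ck_*^2e^{(1+\eta)(1-\theta)g_*}.$$
Hence $e^{\theta g_*/2}\le Ck_*^2$. By (5.5), this is false after $k_0$ is increased. We now fix $k_0$. It does not depend on $D$.

*Case 2: $k_*\ge k_0$ and $\sigma_*>\alpha\tau$.* Here $\sigma_*g_*\le\alpha^{-2}+2$, and (5.5) gives $\delta^2\le2\Lambda^2\sigma_*/g_*$. For $t\in J$, therefore,
$$|t|^2\le C_1\sigma_*/g_*,\qquad C_1=\alpha^{-2}+2+2\Lambda^2 .$$
Using each of the two terms of $g_*$ in turn, we find
$$(\tau|t|)^{1/2}\le C_1\sigma_*,\qquad|t|^{4/3}\le C_1\sigma_*.$$
Thus $|t|\lambda(t)\le2C_1\operatorname{Re}t$ on $J$. Lemma 2 with $a=1/(100C_1)$ gives $|f|\le1$ on $J$ when $D\ge D_0$. This contradicts Lemma 1.

*Case 3: $k_*<k_0$.* By (5.3), $\beta$ belongs to the set of real sequences satisfying
$$\max_{k<k_0}|\beta_k|\ge1,\qquad|\beta_k|\le\exp(k^2\sigma+\sigma^{-3}+\sigma^{-1/2})\quad\text{for all }k,\sigma .$$
This set does not depend on $\tau$, and it is compact under termwise convergence. The function $\beta\mapsto\max_{[1,2]}|f|$ is continuous on it, by dominated convergence with $\sigma=1/2$. It is positive by the Uniqueness Assumption and analyticity, so it has a positive minimum. On the other hand, $\lambda<3$ on $[1,2]$, and Lemma 2 gives $|f|\le e^{-cD/2}$ there. This is a contradiction for large $D$.

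Removing the normalization, we have proved $M\le e^{D/\tau}\int_0^\tau t|f|\,dt$. Since $g(\tau/2)\le10/\tau$, inequality (5.1) follows. $\square$

## 6 The unobservability index

We first show that an identifiable trajectory with a nonzero output has no waiting time. The competing solution may have any size.

**Theorem 3.** *Suppose $y\not\equiv0$ and $u$ is identifiable from $\xi$. Let $t_0>0$. There is $C=C(u,\xi,t_0)$ such that*
$$\|\hat u(t_0+\tau)-u(t_0+\tau)\|_{L^\infty}\le e^{C/\tau}\int_{t_0}^{t_0+\tau}|\hat y-y|\,dt\tag{6.1}$$
*for every solution $\hat u$ starting at $t_0$ and every $0<\tau\le1$.*

*Proof.* Let $\psi=\hat\phi-\phi$. In this section, $b_k$ denotes the $k$th cosine coefficient of $\psi(t_0)$. Let $A\ge1$ bound $|\phi(\xi,t)|+|\phi_x(\xi,t)|$ on $\operatorname{Re}t>t_0/2$. Then $f_\psi(t_0+t)=\sum_k\beta_kh_k(t)e^{-k^2t}$, where
$$h_k(t)=\frac{s_k\phi(\xi,t_0+t)+c_k\phi_x(\xi,t_0+t)}{A\sqrt{s_k^2+c_k^2}},\qquad\beta_k=A\sqrt{s_k^2+c_k^2}\;b_k .$$
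For every $\xi$,
$$1\le s_k^2+c_k^2\le k^2.$$
This is why no small divisor appears. It gives $|b_k|\le|\beta_k|\le Ak|b_k|$, and $\beta$ is bounded because $\psi(t_0)\in H^1$.

As $t\to\infty$, $\phi(\xi,t)\to1$ and $\phi_x(\xi,t)\to0$. The second function is not identically zero, since $y\not\equiv0$. So the two are linearly independent. Their combinations with unit coefficient vectors, shifted by $t_0$ and divided by $A$, form an admissible family $\mathcal A$. The Uniqueness Assumption follows from $\mathcal N=\{0\}$.

The potential $\hat\phi$ is positive and has mean one. The Gaussian bounds for the Neumann heat kernel therefore give
$$e^{-C/s}\le\hat\phi(x,t_0+s)\le Cs^{-1/2},\qquad0<s\le1,\tag{6.2}$$
with an absolute constant. By (3.3), $s|f_\psi(t_0+s)|\le C|\hat y-y|(t_0+s)$. Theorem 2 now yields
$$|b_k|\le e^{k^2\tau/2+C/\tau}\int_{t_0}^{t_0+\tau}|\hat y-y|\,dt.\tag{6.3}$$
Multiply by $ke^{-k^2\tau}$ and sum, using $\sum_kke^{-k^2\tau/2}\le C/\tau$. This bounds $\|\psi(t_0+\tau)\|_{C^1}$ by the right side of (6.1), with a larger $C$. Formula (3.3) and the lower bound in (6.2) complete the proof. $\square$

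**Remark.** The assumption $y\not\equiv0$ is needed. The zero trajectory is identifiable whenever $\xi/\pi$ is irrational. However, (6.1) applied to the potentials $1+\frac12e^{-k^2(t-t_0)}\cos kx$ would give $e^{-k^2\tau}\le C_\tau|\sin k\xi|$ for all $k$. This fails for $\tau<T_0$.

We next determine how the index grows with the space for estimation.

**Theorem 4.** *Suppose $y\not\equiv0$ and $u$ is identifiable from $\xi$. Fix $t_0,T,\rho_0>0$. There are constants $C,c,K_0>0$, independent of $W$ and $K$, with the following properties.*

*(a) If $\|w_x\|\le K\|w\|$ for all $w\in W$, then*
$$\rho/\epsilon\le e^{CK}\qquad\text{for all }0<\rho\le\rho_0.$$

*(b) If $K\ge K_0$ and $W$ contains $\sin jx$ for all even $j$ with $2\le j\le K$, then*
$$\liminf_{\rho\to0}\rho/\epsilon\ge e^{cK}.$$

Both conditions on $W$ hold for the span of the first $K$ sine modes. They also hold for the trigonometric spaces of order $K_F$ in [1], with $K=2K_F$.

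*Proof.* (a) Poincaré's inequality gives $K\ge1$. Let $w=\hat u(t_0)-u(t_0)\in W$ have norm $\rho$. At time $t_0$, the quotient $\hat\phi/\phi$ is proportional to $\exp(-\frac12\int_0^xw)$. Since $\rho\le\rho_0$ and both potentials have mean one, they lie between two fixed positive constants. Integration by parts gives
$$\rho^2=2\int_0^\pi w_x\log(\hat\phi/\phi)\,dx\le CK\rho\,\|\psi(t_0)\|.$$
Thus $\|\psi(t_0)\|\ge\rho/(CK)$. The identity $\psi_x=-\frac12(w\hat\phi+u\psi)$ at $t_0$ then gives
$$\|\psi_x(t_0)\|\le C_2K\|\psi(t_0)\|.$$
The modes $k>2C_2K$ carry at most one quarter of $\|\psi(t_0)\|^2$. Hence some $k\le2C_2K$ has $|b_k|\ge c\rho K^{-3/2}$. Applying (6.3) with $\tau=\min(1,T)/K$, we obtain
$$\rho\le e^{CK}\|\hat y-y\|_{L^2(t_0,t_0+T)}.$$

(b) Let $V$ be a combination of the functions $\cos jx$ with $j$ even and $K/2<j\le K$. There are at least $K/4-1$ of them. Put $w=-2V_x\in W$, and let
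$$v(x,s)=\sum_{k\ge0}v_ke^{-k^2s}\cos kx,\qquad v(\cdot,0)=\phi(t_0)V.$$
Let $N=\lfloor K/10\rfloor$, and let $\sum'$ denote summation over $K/4\le k\le2K$. For $K>20$ we can choose $V$ so that $\|w\|=1$ and the following $2N$ linear conditions hold:
$${\sum}'v_kc_kk^{2j}={\sum}'v_ks_kk^{2j}=0,\qquad0\le j<N.\tag{6.4}$$

The $v_k$ are bounded independently of $K$. The cosine coefficients of $\phi(t_0)$ are $O(e^{-k^2t_0})$. Therefore the sum of $(1+k)|v_k|$ outside $[K/4,2K]$ is at most $Ce^{-cK^2}$. Inside this range, write
$$e^{-k^2s}=e^{-4K^2s}\sum_{j\ge0}\frac{((4K^2-k^2)s)^j}{j!}.$$
The terms with $j<N$ form a polynomial in $k^2$ of degree less than $N$. By (6.4), they contribute nothing to $v$ or $v_x$ at $\xi$. Since $0\le4K^2-k^2\le\frac{63}{64}\cdot4K^2$, the remaining terms sum to at most $(63/64)^N$. Thus, for all $s\ge0$,
$$|v(\xi,s)|+|v_x(\xi,s)|\le CK^2(63/64)^N+Ce^{-cK^2}.\tag{6.5}$$

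The state $u(t_0)+\rho w$ has a potential proportional to
$$\phi(t_0)e^{\rho V}=\phi(t_0)+\rho v(\cdot,0)+O(\rho^2).$$
For fixed $K$, the remainder is $O(\rho^2)$ in $C^1$ and satisfies the Neumann condition. By the maximum principle, applied to it and to its derivative, it remains $O(\rho^2)$ in $C^1$ under the heat flow. Hence, uniformly in $s\ge0$,
$$(\hat y-y)(t_0+s)=2\rho\,\frac{\phi_x(\xi,t_0+s)v(\xi,s)-\phi(\xi,t_0+s)v_x(\xi,s)}{\phi(\xi,t_0+s)^2}+O(\rho^2).$$
By (6.5), $\limsup_{\rho\to0}\epsilon/\rho\le e^{-cK}$ for large $K$. $\square$

## 7 Example

We return to the example of [1] in its original variables, with $L=2\pi$, $\kappa=0.14$ and
$$u_0(x)=-2+\cos x+\sin x+\cos2x+\sin2x .$$
The initial potential is proportional to $e^{-P/(2\kappa)}$, where $P(x)=\int_0^xu_0$. The coefficient $a_1$ is a positive multiple of
$$\int_0^{2\pi}e^{-P(x)/(2\kappa)}\cos\frac x2\,dx=\int_0^\pi\left(e^{-P(\pi-s)/(2\kappa)}-e^{-P(\pi+s)/(2\kappa)}\right)\sin\frac s2\,ds .$$
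Direct integration gives
$$P(\pi-s)-P(\pi+s)=4s+2\sin s-\sin2s>0,\qquad0<s\le\pi .$$
Hence $a_1<0$, for this viscosity and for every other one. The leading index is $\ell=1$ at every interior point.

By Theorem 1, the continuous record of one sensor, at any interior point and over any time interval, determines this trajectory among all solutions. The index of Definition 2 is finite for every space for estimation, including at $t_0=0$. Theorems 3 and 4 apply at every $t_0>0$. These statements concern continuous outputs. The value $11.83$ in [1] is computed from sampled outputs, and we do not estimate it here.

## 8 Conclusions

Along a trajectory with a nonzero output, a point sensor for Burgers' equation responds to both the value and the slope of a perturbation of the potential. This reduces the invisible directions to a finite dimensional space controlled by Pythagorean triples. When that space is trivial, the final state is Lipschitz observable in arbitrarily short time, whatever the arithmetic of the sensor location. On windows that begin after the initial time, the index for small perturbations then grows exponentially with the number of modes.

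Two questions remain open. One is whether an ambiguity can occur when every prime factor of $d$ is $\pm1$ modulo $8$. The other is whether the bound $e^{CK}$ extends to $t_0=0$, where the nominal output need not be analytic.

## References

1. W. Kang, The consistency of partial observability for PDEs, arXiv:1111.5846, 2011.
2. A. J. Krener and K. Ide, Measures of unobservability, *Proc. IEEE Conference on Decision and Control*, Shanghai, 2009.
3. W. Kang, L. Xu and F. X. Giraldo, Partial observability and its consistency for PDEs, arXiv:1401.0235, 2014.
4. W. Kang, L. Xu and H. Zhou, The observability in unobservable systems, arXiv:2201.04186, 2022.
5. L. W. White, A study of uniqueness for the initialization problem for Burgers' equation, *J. Math. Anal. Appl.* 172 (1993), 412–431.
6. G. Cox, Large-time uniqueness in a data assimilation problem for Burgers' equation, arXiv:1207.4782, 2012.
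7. S. Dolecki, Observability for the one-dimensional heat equation, *Studia Math.* 48 (1973), 291–305.
8. A. W. Green, K. Le Balc'h, J. Martin and M.-A. Orsoni, On the dimension of observable sets for the heat equation, arXiv:2407.20954, 2024.
9. C. Castro and E. Zuazua, Unique continuation and control for the heat equation from an oscillating lower dimensional manifold, *SIAM J. Control Optim.* 43 (2005), 1400–1434.
10. J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.
11. E. Hopf, The partial differential equation $u_t+uu_x=\mu u_{xx}$, *Comm. Pure Appl. Math.* 3 (1950), 201–230; J. D. Cole, On a quasi-linear parabolic equation occurring in aerodynamics, *Quart. Appl. Math.* 9 (1951), 225–236.
12. H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971), 272–292.
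13. T. I. Seidman, Two results on exact boundary control of parabolic equations, *Appl. Math. Optim.* 11 (1984), 145–152.
14. W. K. Hayman, The local growth of power series: a survey of the Wiman–Valiron method, *Canad. Math. Bull.* 17 (1974), 317–358.
15. A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* 41 (1936), 367–379.
16. M. L. Cartwright, On analytic functions regular in the unit circle, *Quart. J. Math.* 4 (1933), 246–257.
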